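# Atomic partial pseudo-independent models: a linear bound on block complexity, exact for equal cardinalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partial pseudo-independent (PI) model, finite-valued variables are collectively dependent although they fall into marginally independent blocks. The model is atomic if no proper subset of three or more variables is collectively dependent. Lee and Xiang bounded the number of parameters of such a model, assuming that composition holds in every proper subset. Their bound has a product term for the collective dependency and, for each block, a term exponential in the size of the block. This paper keeps the product term, drops the assumption of composition, and replaces the block term by one that is linear in the size of the block for bounded cardinalities. The new bound is exact if each block has at most two variables whose cardinality is below the largest in that block. In particular, for $n$ variables of cardinality $D$ in $m$ blocks, the complexity is exactly $(D-1)^n+n(D-1)+(n-m)(D-1)^2$. For arbitrary cardinalities, the complexity is determined up to an additive error per block that is quadratic in the largest cardinality of the block. Zero probabilities are allowed.

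## 1. Introduction

Algorithms that learn probabilistic networks often add one link at a time. Such a search can miss a dependency that appears only when several variables are examined together [1]. Pseudo-independent (PI) models are the domains with this behavior, and multi-link searches have been designed for them [2]. A search that weighs fit against complexity needs to know how many parameters a PI model has.

Lee and Xiang [3] studied this question for atomic partial PI models. The variables of such a model are collectively dependent and split into marginally independent blocks $B_1,\dots,B_m$, and no proper subset of three or more variables is collectively dependent. Let $D_i$ be the cardinality of the $i$th variable. Assuming composition in every proper subset, they proved that the number of parameters is at most

$$
\prod_{i=1}^n(D_i-1)+\sum_{j=1}^m\Big(\prod_{i\in B_j}D_i-1\Big). \tag{1}
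$$

Dimension formulas are now available for much wider families defined by marginal independency. These include bidirected graph models [4], simplicial models [5,6], and all discrete marginal independence models [7]. When no marginal independency holds inside a block, these formulas also charge the block for its entire joint table. To our knowledge, (1) has remained the best bound for atomic models.

This study shows that atomicity reduces the cost of a block much further. Put $d_i=D_i-1$, and let $d^*(B)$ be the largest $d_i$ in a block $B$. We prove that the complexity is at most

$$
\prod_{i=1}^n d_i+\sum_{i=1}^n d_i+\sum_{j=1}^m\mu(B_j),\qquad 
\mu(B)=d^*(B)\Big(\sum_{i\in B}d_i-d^*(B)\Big). \tag{2}
$$

Neither composition nor strict positivity is assumed. The bound (2) never exceeds (1), and it is strictly smaller whenever some block has three or more variables. It is attained if each block has at most two variables with $d_i<d^*(B)$. This covers all domains with equal cardinalities, and all domains whose blocks have at most three variables. For other cardinalities we obtain upper and lower bounds whose difference does not depend on the sizes of the blocks. The results are stated in Theorem 19.

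It is easy to see that atomicity reduces a block to its pair marginals, which gives a quadratic count. The difficulty is the sharp linear count, since atomicity does not prescribe a graph for the block. Any three variables of a block form a Markov chain in some order. This resembles Menger's metric spaces in which all triangles are degenerate [8,9]. Chvátal, Matúš and Zwólš [10] used a similar correspondence between products of correlations and betweenness for binary variables. For non-binary variables the correlations are matrices, which may be singular, and different triples need not be ordered along one line. We handle this with a dimension bound for almost orthogonal vectors, derived from a theorem of Rosenfeld [11].

## 2. Background

Let $V=\{1,\dots,n\}$, $n\ge3$, index variables $X_i$ with finite spaces of cardinality $D_i=d_i+1\ge2$. We identify variables with their indices and write $P$ for a joint probability distribution (JPD). The statement $I(A,A'\mid C)$ means that $A$ and $A'$ are conditionally independent given $C$. The *pattern* of $P$ is the list of all such statements that it satisfies. There are finitely many patterns. *Composition* is the implication

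$$I(A,A'\mid C)\wedge I(A,A''\mid C)\Rightarrow I(A,A'\cup A''\mid C).$$

**Definition 1 (Collective dependency).** A set $A\subseteq V$ is *collectively dependent* if $I(i,l\mid A\setminus\{i,l\})$ fails for all distinct $i,l\in A$.

Definition 14 of [3] forbids $I(A',A''\mid A\setminus(A'\cup A''))$ for all disjoint nonempty $A',A''\subset A$. The two forms are equivalent by weak union.

**Definition 2 (Atomic partial PI model).** The *blocks* of $P$ are the connected components of the graph that joins marginally dependent pairs. They form the maximum marginally independent partition. The JPD $P$ is a *partial PI model* if it has at least two blocks and $V$ is collectively dependent. It is *atomic* if no proper subset of $V$ with at least three variables is collectively dependent.

This is the atomicity of [3, Definition 22]. Pairs are exempt, as in the examples of [3], because a collectively dependent pair is just a dependent pair. A weaker notion is discussed at the end of Section 3.

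**Definition 3 (Model complexity).** Fix the cardinalities and a partition $B_1,\dots,B_m$ of $V$ with $m\ge2$. The atomic partial PI models with these blocks form a semialgebraic set. Its dimension is the *complexity* $\omega$.

By cell decomposition, a set of dimension $\omega$ splits into finitely many pieces, on each of which at most $\omega$ joint probabilities determine all the others. No smaller number suffices. Thus $\omega$ is the number of independent real parameters. The finite choice of a piece is not counted.

We use the following standard facts about semialgebraic sets and maps [12, Chapter 4].

- The dimension of a finite union is the largest dimension of its members.
- A map does not increase dimension, and an injective map preserves it.
- If the nonempty fibers of a map have dimension at most $b$, the dimension of the domain is at most that of the image plus $b$. Equality holds if all these fibers have dimension $b$.

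We may therefore fix the pattern and other finite data, and count parameters in successive stages. The earlier result reads as follows.

**Theorem 4 (Lee and Xiang [3, Theorem 35]).** *The complexity of the atomic partial PI models in which composition holds in every proper subset is at most (1).*

Pair marginals will be described by their classical expansion in orthonormal functions [13].

**Definition 5 (Correlation matrix).** Fix the marginals $P(X_i)$. Let $h_i$ be a column of $d_i$ functions of $X_i$, consisting of an orthonormal basis of the mean-zero functions in $L^2(P(X_i))$, padded with zero functions if some states have probability zero. The *correlation matrix* of $i$ and $j$ is $C_{ij}=\mathbb E[h_ih_j^{\mathsf T}]=C_{ji}^{\mathsf T}$.

For $i\neq j$ we have $P(x_i,x_j)=P(x_i)P(x_j)\big(1+h_i(x_i)^{\mathsf T}C_{ij}h_j(x_j)\big)$ and $\mathbb E[h_i\mid X_j]=C_{ij}h_j$. In particular, $C_{ij}=0$ means marginal independency.

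For distinct variables, write $[i\,j\,l]$ for $I(i,l\mid j)$. This statement is the same as $[l\,j\,i]$. Conditioning on $X_j$ gives

$$
[i\,j\,l]\ \Longrightarrow\ C_{il}=C_{ij}C_{jl}. \tag{3}
$$

Every block is a proper subset of $V$. Hence, in an atomic model, *any three variables of a block satisfy $[i\,j\,l]$ in some order.*

Call a block *positive* if the marginals of all its pairs are strictly positive. In a positive block the operator norm satisfies $\|C_{ij}\|<1$ for $i\ne j$. Indeed, equality in the Cauchy–Schwarz inequality would make a nonconstant function of $X_i$ equal to a function of $X_j$ on every pair of states. Thus, in a positive block,

$$
[i\,j\,l]\ \Longrightarrow\ \|C_{il}\|\le\min(\|C_{ij}\|,\|C_{jl}\|),\quad\text{strictly if }C_{il}\ne0. \tag{4}
$$

A family of unit vectors, with repetitions allowed, is *almost orthogonal* if among any three members some two are orthogonal.

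**Theorem 6 (Rosenfeld [11]).** *An almost orthogonal family in $\mathbb R^d$ has at most $2d$ members.*

We recall the known trace proof (see [14]). Let $\Gamma$ be the Gram matrix of the $\sigma$ members. The other members that are not orthogonal to a given one are mutually orthogonal. Bessel's inequality therefore gives $\operatorname{tr}\Gamma^2\le2\sigma$. Since $\Gamma$ has rank at most $d$, we get $\sigma^2=(\operatorname{tr}\Gamma)^2\le d\operatorname{tr}\Gamma^2\le 2d\sigma$.

## 3. Complexity of atomic partial PI models

The first lemma reduces the problem to correlation matrices. The count $\prod_i d_i$ in it is the hypercube count of [3].

**Lemma 7 (Reduction to pairs).** *Consider atomic partial PI models with a fixed pattern and fixed marginals $P(X_i)$.*

*(a) The matrices $C_{ij}$ within blocks determine the marginal of every proper subset of $V$.*

*(b) The JPDs with given marginals on all proper subsets form a set of dimension at most $\prod_v d_v$. If $P(X_i,X_l)$ has a zero entry, the bound drops by $\prod_{v\ne i,l}d_v$.*

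**Proof.** (a) All pair marginals are known, since pairs from different blocks are independent. Let $A$ be a proper subset with $|A|\ge3$. The pattern supplies $i,l\in A$ with $I(i,l\mid A\setminus\{i,l\})$. Then

$$P(A)=\frac{P(A\setminus\{i\})\,P(A\setminus\{l\})}{P(A\setminus\{i,l\})},$$

with value zero where the denominator vanishes. Induction on $|A|$ proves (a).

(b) Let $Z_v\subset\mathbb R^{D_v}$ be the space of vectors with sum zero. The difference of two such JPDs sums to zero along every axis. It therefore lies in $Z=Z_1\otimes\dots\otimes Z_n$, which has dimension $\prod_vd_v$. If $P(x_i,x_l)=0$, the difference also vanishes on the slice $X_i=x_i$, $X_l=x_l$. Restriction to this slice maps $Z$ onto $\bigotimes_{v\ne i,l}Z_v$. Its kernel therefore has codimension $\prod_{v\ne i,l}d_v$. ∎

All lower bounds will come from the following construction.

**Lemma 8 (Chain models).** *Arrange each block as a path, and let $\mathcal E$ be the set of edges of these paths. There is a family of dimension*

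$$\prod_id_i+\sum_id_i+\sum_{\{i,l\}\in\mathcal E}d_id_l$$

*consisting of strictly positive atomic partial PI models with the given blocks, in which composition holds in every proper subset.*

**Proof.** Let $P_j$ be a strictly positive Markov chain along the path of $B_j$. Put $P=\prod_jP_j+z$, where $z\in Z$ is such that $P>0$. The initial probabilities, the transition probabilities and $z$ range over a nonempty open subset of an affine space of the stated dimension. All proper marginals of $P$ agree with those of $\prod_jP_j$. In particular, the parameters can be recovered from $P$.

We discard the parameters that satisfy a statement of either of the following kinds.

1. $I(i,l\mid C)$, where $C\cup\{i,l\}\ne V$, the variables $i,l$ lie on one path, and no member of $C$ lies between them.
2. $I(i,l\mid V\setminus\{i,l\})$.

Each statement is a system of polynomial equations in the parameters. We check that none holds identically. Let $f_v=(1,-1,0,\dots,0)\in Z_v$, and let $\theta>0$ be small.

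For the first kind, take $z=0$ and uniform initial distributions. On the steps from $i$ to $l$, use $P(x_w\mid x_v)=(1+\theta f_v(x_v)f_w(x_w))/D_w$. Use uniform transitions on all other steps. Then $C$ is independent of $\{i,l\}$, while $f_i(X_i)$ and $f_l(X_l)$ are correlated.

For the second kind, take uniform chains and $z=\theta f_1\otimes\dots\otimes f_n$. With the other variables in their first states, the table of $X_i$ and $X_l$ has a nonzero $2\times2$ minor.

The remaining parameters thus form a nonempty open set. For these, $V$ is collectively dependent and the blocks are as prescribed. Within any proper subset, conditional independency coincides with separation in the graph $(V,\mathcal E)$, and separation satisfies composition. Finally, among three or more variables, either two lie on different paths or two have a third between them. Hence the model is atomic. ∎

We turn to upper bounds, beginning with positive blocks. The configuration in the next lemma is the analogue of Menger's pseudo-linear quadruple. Atomicity allows it only in a degenerate form.

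**Lemma 9 (Cyclic quadruples).** *Let $a,b,c,e$ be distinct variables in a positive block of an atomic partial PI model. If $[a\,b\,c]$, $[b\,c\,e]$, $[c\,e\,a]$ and $[e\,a\,b]$ hold, then $C_{ac}=0$ and $C_{be}=0$.*

**Proof.** Some two of the four variables are independent given the other two. By cyclic symmetry, we may assume that they are $a,b$ or $a,c$.

Suppose $I(a,b\mid\{c,e\})$. Together with $[c\,e\,a]$, this gives $[a\,e\,b]$ by contraction and decomposition. Hence $C_{ab}=C_{ae}C_{eb}=C_{ae}C_{ea}C_{ab}$. As $\|C_{ae}\|<1$, we get $C_{ab}=0$. Both conclusions now follow from (3).

Suppose $I(a,c\mid\{b,e\})$. Put $q_{ab}=P(x_a,x_b)/(P(x_a)P(x_b))>0$, and similarly for the other pairs. Using $[e\,a\,b]$ and $[b\,c\,e]$, we obtain

$$P(x_a,x_b,x_c,x_e)=P(x_a)P(x_b)P(x_c)P(x_e)\,\frac{q_{ab}\,q_{bc}\,q_{ce}\,q_{ea}}{q_{be}}.$$

Summing over $x_e$ and comparing with $[a\,b\,c]$ gives

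$$
\sum_{x_e}P(x_e)\,\frac{q_{ce}\,q_{ea}}{q_{be}}=1. \tag{5}
$$

Multiply (5) by $P(x_a)P(x_c)$ and sum over $x_a,x_c$. The result is $\sum_{x_e}P(x_e)/q_{be}=1$. Since also $\sum_{x_e}P(x_e)q_{be}=1$, we have $\sum_{x_e}P(x_e)(q_{be}-1)^2/q_{be}=0$. Thus $q_{be}\equiv1$. Now $[c\,e\,a]$ and (5) give $q_{ac}=\sum_{x_e}P(x_e)q_{ce}q_{ea}=1$. ∎

**Definition 10 (Link).** Let $U$ be a subset of a positive block of an atomic partial PI model. Distinct $i,l\in U$ are *linked in $U$*, or are *neighbors*, if $C_{il}\ne0$ and no $j\in U$ satisfies $[i\,j\,l]$.

The links depend only on $U$ and the pattern. They form a triangle-free graph, because every triple satisfies (3) with one of its members in the middle. For the same reason, if $c$ is a neighbor of $i$ and $u\in U\setminus\{i,c\}$, then

$$
[i\,c\,u]\quad\text{or}\quad[c\,i\,u]. \tag{6}
$$

The next lemma shows that a nonzero correlation leaves a variable through exactly one link.

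**Lemma 11 (First link).** *Let $U$ be as in Definition 10, and let $i,u\in U$ be distinct with $C_{iu}\ne0$. Exactly one neighbor $c$ of $i$ satisfies $c=u$ or $[i\,c\,u]$.*

**Proof.** *Existence.* Among all $c\in U$ with $c=u$ or $[i\,c\,u]$, choose one that maximizes $\|C_{ic}\|$. If it is not a neighbor of $i$, then $[i\,e\,c]$ holds for some $e\in U$. By (4),

$$\|C_{ie}\|>\|C_{ic}\|\ge\|C_{iu}\|.$$

By maximality, $e\ne u$ and $[i\,e\,u]$ fails. In particular $c\ne u$, so $[i\,c\,u]$ holds. The displayed inequality also excludes $[i\,u\,e]$. Hence $[e\,i\,u]$ holds, and $\|C_{eu}\|\le\|C_{iu}\|$.

By (4), both $\|C_{ec}\|$ and $\|C_{cu}\|$ exceed $\|C_{iu}\|$, and therefore exceed $\|C_{eu}\|$. So the triple $\{e,c,u\}$ must satisfy $[e\,c\,u]$. It follows that

$$C_{iu}=C_{ie}C_{ec}C_{cu}=C_{ie}C_{eu}=C_{ie}C_{ei}C_{iu}.$$

This forces $C_{iu}=0$, a contradiction.

*Uniqueness.* Suppose that distinct neighbors $c,e$ both qualify. Neither equals $u$, for otherwise the other would show that $i$ and $u$ are not linked. Thus $[i\,c\,u]$ and $[i\,e\,u]$ hold. Since both are neighbors of $i$, $[c\,i\,e]$ holds too.

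If $[c\,u\,e]$ holds, Lemma 9 applied to $i,c,u,e$ gives $C_{iu}=0$. Otherwise we may assume $[e\,c\,u]$. Then

$$C_{iu}=C_{ie}C_{eu}=C_{ie}C_{ei}C_{ic}C_{cu}=C_{ie}C_{ei}C_{iu},$$

and again $C_{iu}=0$. ∎

As a consequence, the familiar formula for the inverse correlation matrix of a tree remains valid, whether or not the links form a tree.

**Lemma 12 (Sparse inverse).** *Let $U$ be as in Definition 10, and let $C_U$ be the matrix with blocks $C_{ij}$, $i,j\in U$, where $C_{ii}=I$. Then $C_U$ is invertible. For $i\ne j$, the $(i,j)$ block of its inverse vanishes unless $i$ and $j$ are linked in $U$.*

**Proof.** Define row $i$ of a block matrix $K$ as follows. For each neighbor $c$ of $i$, put $Q_c=C_{ic}C_{ci}$ and $K_{ic}=-(I-Q_c)^{-1}C_{ic}$. Put $K_{ii}=I+\sum_c(I-Q_c)^{-1}Q_c$, and let the other blocks be zero. Then

$$(KC_U)_{iu}=C_{iu}+\sum_c(I-Q_c)^{-1}C_{ic}\,(C_{ci}C_{iu}-C_{cu}).$$

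For $u=i$, every summand vanishes and the result is $I$.

Let $u\ne i$. A summand equals $-C_{iu}$ if $c=u$ or $[i\,c\,u]$, and otherwise it vanishes by (6). If $C_{iu}=0$, the total is zero. If $C_{iu}\ne0$, the total is zero by Lemma 11. Thus $KC_U=I$. ∎

We next need a geometric estimate. Choosing vectors one at a time subject to orthogonality constraints is a method of Lovász, Saks and Schrijver [15]. The use of the two ends of an edge follows the usual proof of Mantel's theorem.

**Lemma 13 (Dimension of almost orthogonal families).** *The almost orthogonal families $(y_1,\dots,y_\sigma)$ in $\mathbb R^d$ form a set of dimension at most $d^2-\sigma/2$.*

**Proof.** Let $N_a$ be the set of indices $j\ne a$ for which $y_j$ is not orthogonal to $y_a$. Let $L_a$ be the span of all $y_j$ with $j\notin N_a$, including $y_a$. We claim that $\dim L_a\ge\sigma/2$ for some $a$.

This is clear if all members are mutually orthogonal. Otherwise choose $a$ and $b\in N_a$. The sets $N_a$ and $N_b$ are disjoint, and each indexes mutually orthogonal vectors. Enlarge the family by an orthonormal basis of $L_a^\perp$ and an orthonormal basis of $L_b^\perp$.

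The enlarged family is still almost orthogonal. A triple with no orthogonal pair would contain at most one vector from each new basis. If it contained exactly one new vector, its two old members would both be indexed by $N_a$ or both by $N_b$, and so would be orthogonal. If it contained two new vectors, its old member would be indexed by $N_a\cap N_b=\emptyset$.

Theorem 6 now gives

$$\sigma+(d-\dim L_a)+(d-\dim L_b)\le2d,$$

which proves the claim.

Fix such an index $a$ and the set $N_a$. Given the other members, $y_a$ is orthogonal to a known subspace of dimension at least $\lceil\sigma/2\rceil-1$. It therefore lies on a sphere of dimension at most $d-\lceil\sigma/2\rceil$. By induction on $\sigma$, the total dimension is at most

$$\sum_{j=1}^\sigma\big(d-\lceil j/2\rceil\big)\le\sigma d-\frac{\sigma^2}4-\frac\sigma2\le d^2-\frac\sigma2. \qquad ∎$$

A *frame* is a matrix with orthonormal columns. The frames of size $d\times\rho$ form a manifold of dimension $\phi_d(\rho)-\rho/2$, where

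$$\phi_d(r)=rd-r^2/2.$$

**Definition 14 (Admissible frames).** Fix positive definite matrices $W_1,\dots,W_t$ of orders $\rho_1,\dots,\rho_t$, and put $\sigma=\sum_i\rho_i$. For frames $E_i$ of size $d\times\rho_i$, let

$$M=\Big(I+\sum_iE_iW_iE_i^{\mathsf T}\Big)^{-1}.$$

The tuple $(E_1,\dots,E_t)$ is *admissible* if the pairs $i\ne j$ with $E_i^{\mathsf T}ME_j\ne0$ form a triangle-free graph.

The links at one variable will give admissible frames. The following lemma bounds their cost independently of the number of links.

**Lemma 15 (Dimension of admissible frames).** *For fixed $W_1,\dots,W_t$, the admissible tuples form a set of dimension at most $d^2-\sigma/2$.*

**Proof.** Put $\Theta=[E_1W_1^{1/2}\ \cdots\ E_tW_t^{1/2}]$ and $F=M^{1/2}\Theta$. Then

$$I-FF^{\mathsf T}=M,\qquad \Sigma:=(I-F^{\mathsf T}F)^{-1}=I+\Theta^{\mathsf T}\Theta.$$

The first identity shows that $\|F\|<1$ and that $F$ determines the frames. The second shows that the diagonal blocks of $\Sigma$ are the fixed matrices $I+W_i$.

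Factor the column blocks of $F$ as $F_i=Y_iT_i$, with $Y_i$ a frame and $T_i$ invertible. Write $Y=[Y_1\cdots Y_t]$ and $T=\operatorname{diag}(T_i)$. Each $F$ has a family of such factorizations of dimension $b=\sum_i\binom{\rho_i}2$.

By admissibility, the $\sigma$ columns of $Y$ are almost orthogonal. Lemma 13 bounds the dimension of the possible $Y$ by $d^2-\sigma/2$. It therefore suffices to show that, for fixed $Y$, the possible $T$ form a set of dimension at most $b$.

On the open set of invertible block-diagonal $T$ with $\|YT\|<1$, consider the map that sends $T$ to the diagonal blocks of $\Sigma$. Let $\xi\ne0$ be symmetric and block-diagonal. The derivative of $\Sigma$ in the direction $T\xi$ is

$$\dot\Sigma=\Sigma\,\xi\,(\Sigma-I)+(\Sigma-I)\,\xi\,\Sigma.$$

Using the Frobenius norm, we get

$$\operatorname{tr}(\xi\dot\Sigma)=2\,\big\|(\Sigma-I)^{1/2}\,\xi\,\Sigma^{1/2}\big\|_{\mathrm F}^2>0.$$

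The inequality is strict because $\ker(\Sigma-I)=\ker F$, and $F\xi\ne0$ since each $F_i$ has full column rank.

The linear map from $\xi$ to the diagonal blocks of $\dot\Sigma$ is thus injective on the space of symmetric block-diagonal matrices. It is therefore onto that space, and the map under consideration is a submersion. Its nonempty fibers have dimension $\sum_i\big(\rho_i^2-\binom{\rho_i+1}2\big)=b$. ∎

The bound improves when some directions of one frame are orthogonal to all the other frames.

**Corollary 16 (Saving from isolated directions).** *Fix also a subspace $S\subseteq\mathbb R^{\rho_1}$ of dimension $r$, and an integer $c$ with $0\le c\le r$. Consider the admissible tuples for which some $c$-dimensional subspace $S_0\subseteq S$ satisfies $E_i^{\mathsf T}E_1S_0=0$ for all $i\ge2$. They form a set of dimension at most*

$$d^2-\frac\sigma2-\phi_d(r)+\phi_d(r-c).$$

**Proof.** The choice of $S_0$ takes $c(r-c)$ parameters. Given $S_0$, make an orthogonal change of coordinates in $\mathbb R^{\rho_1}$ so that $E_1=[E'\ E'']$, where $E''$ spans $E_1S_0$. The choice of $E''$ takes $\phi_d(c)-c/2$ parameters.

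The frames $E',E_2,\dots,E_t$ lie in $L=(E_1S_0)^\perp$, which has dimension $d-c$. Partition $W_1$ into blocks $W_{11},W_{12},W_{21},W_{22}$ according to $[E'\ E'']$. By the Schur complement formula, the compression of $M$ to $L$ is the inverse of

$$I_L+E'W'E'^{\mathsf T}+\sum_{i\ge2}E_iW_iE_i^{\mathsf T},\qquad W'=W_{11}-W_{12}(I+W_{22})^{-1}W_{21}.$$

The matrix $W'$ is fixed and positive definite. Hence $(E',E_2,\dots,E_t)$ is admissible in $L$, with $E'$ omitted if it has no columns. By Lemma 15, the total dimension is at most

$$c(r-c)+\phi_d(c)-\frac c2+(d-c)^2-\frac{\sigma-c}2=d^2-\frac\sigma2-c\Big(d-r+\frac c2\Big).$$

This equals the stated bound. ∎

We can now count the parameters of a positive block. One variable is chosen as a root, and its cost is offset by savings at the variables correlated with it.

**Lemma 17 (Complexity of a positive block).** *Fix the pattern, the marginals $P(X_i)$, a block $B$ and a variable $o\in B$. Over the atomic partial PI models in which $B$ is positive, the tuples $(C_{ij})_{i,j\in B}$ form a set of dimension at most*

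$$\sum_{v\in B\setminus\{o\}}d_v\max(d_v,d_o).$$

**Proof.** Fix the ranks of all $C_{ij}$. Links refer to $U=B$ unless stated otherwise.

*Step 1: parameters on the links.* If $C_{iu}\ne0$ and $i,u$ are not linked, Lemma 11 gives a neighbor $c$ of $i$ with $C_{iu}=C_{ic}C_{cu}$ and $\|C_{cu}\|>\|C_{iu}\|$. Repeating this expresses $C_{iu}$ as a product along a path of links. The path is determined by the pattern. So it suffices to count the matrices of the links.

Write each of them in singular value form,

$$C_{vw}=E_{vw}\Lambda_{vw}E_{wv}^{\mathsf T}.$$

Here $E_{vw}$ and $E_{wv}$ are frames with $\rho_{vw}=\operatorname{rank}C_{vw}$ columns, and $\Lambda_{vw}=\Lambda_{wv}$ is diagonal with entries in $(0,1)$. We bound the dimension of the set of all these decompositions.

Put $\sigma_v=\sum_w\rho_{vw}$, summed over the neighbors of $v$. We first choose all singular values, which takes $\sum_v\sigma_v/2$ parameters. We then choose the frames $(E_{vw})_w$, one variable $v$ at a time. Define the *cost* of $v$ as $\sigma_v/2$ plus a bound on the dimension of its frames given the earlier choices. The total dimension is at most the sum of the costs.

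*Step 2: the frames at each variable are admissible.* Let $N$ be the set of neighbors of $v$, and put $A_w=C_{vw}$ for $w\in N$. Distinct $w,w'\in N$ satisfy $[w\,v\,w']$, so $C_{ww'}=A_w^{\mathsf T}A_{w'}$. Thus $C_N=\Delta+A^{\mathsf T}A$, where $A$ has column blocks $A_w$, and $\Delta$ has the positive definite diagonal blocks $\Delta_w=I-A_w^{\mathsf T}A_w$. The Woodbury identity gives

$$C_N^{-1}=\Delta^{-1}-\Delta^{-1}A^{\mathsf T}MA\,\Delta^{-1},\qquad M=(I+A\Delta^{-1}A^{\mathsf T})^{-1}.$$

Moreover, $A_w\Delta_w^{-1}A_w^{\mathsf T}=E_{vw}W_wE_{vw}^{\mathsf T}$, where $W_w=\Lambda_{vw}^2(I-\Lambda_{vw}^2)^{-1}$ is already fixed.

Apply Lemma 12 with $U=N$. For $w\ne w'$, it gives $A_w^{\mathsf T}MA_{w'}=0$, and hence $E_{vw}^{\mathsf T}ME_{vw'}=0$, unless $w$ and $w'$ are linked in $N$. The links in $N$ form a triangle-free graph, so the frames are admissible. By Lemma 15, the cost of $v$ is at most $d_v^2$.

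*Step 3: the variables correlated with $o$.* Let $\mathcal T=\{v\ne o:C_{vo}\ne0\}$. For $v\in\mathcal T$, let the *parent* $p(v)$ be the first link from $v$ toward $o$, as given by Lemma 11. Either $p(v)=o$ or $\|C_{p(v)o}\|>\|C_{vo}\|$. The parents therefore make $\mathcal T\cup\{o\}$ a tree rooted at $o$. The children of $o$ are exactly its neighbors.

Choose the frames at $o$ first, then those in $\mathcal T$ with parents before children, and then the rest. Put $r_v=\operatorname{rank}C_{vo}\le\min(d_v,d_o)$ and $\phi=\phi_{d_o}$. Leaving the frames at $o$ unrestricted, we get

$$
\operatorname{cost}(o)\le\sum_{w\text{ child of }o}\phi(r_w). \tag{7}
$$

Let $v\in\mathcal T$ and $p=p(v)$. The range of $C_{vo}=C_{vp}C_{po}$ is $E_{vp}S$, where

$$S=\operatorname{range}\big(\Lambda_{vp}E_{pv}^{\mathsf T}C_{po}\big).$$

The subspace $S$ has dimension $r_v$. It is determined by the earlier choices, since $C_{po}$ is the product along the tree path from $p$ to $o$.

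Let $w\ne p$ be another neighbor of $v$. By uniqueness in Lemma 11, $w\ne o$ and $[v\,w\,o]$ fails. By (6), $[w\,v\,o]$ holds, so $C_{wo}=C_{wv}C_{vo}$. If this matrix is nonzero, $w$ is a child of $v$.

Thus, on the range of $C_{vo}$, the map $C_{wv}$ has rank $r_w$ if $w$ is a child, and is zero otherwise. The common kernel of these maps on that range has dimension at least

$$c_v=\max\Big(0,\ r_v-\sum_{w\text{ child of }v}r_w\Big).$$

Since $\ker C_{wv}=\ker E_{vw}^{\mathsf T}$, Corollary 16 applies with $E_1=E_{vp}$. It gives

$$
\begin{aligned}
\operatorname{cost}(v)&\le d_v^2-\phi_{d_v}(r_v)+\phi_{d_v}(r_v-c_v)\\
&=d_v^2+c_v(d_o-d_v)-\phi(r_v)+\phi(r_v-c_v).
\end{aligned}
$$

As $0\le c_v\le d_v$, the first two terms add up to at most $d_v\max(d_v,d_o)$. Next, write $r_v-c_v=\sum_wx_w$ with $0\le x_w\le r_w$, where $w$ runs over the children. The function $\phi$ is subadditive on nonnegative arguments and increasing on $[0,d_o]$, so $\phi(r_v-c_v)\le\sum_w\phi(r_w)$. Therefore

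$$
\operatorname{cost}(v)\le d_v\max(d_v,d_o)-\phi(r_v)+\sum_{w\text{ child of }v}\phi(r_w). \tag{8}
$$

Add (7), the inequalities (8) for $v\in\mathcal T$, and the bound $d_v^2$ for every remaining variable. All terms in $\phi$ cancel, and the lemma follows. ∎

For blocks that need not be positive, a rougher count will suffice. Its excess will be offset by the drop in Lemma 7(b).

**Lemma 18 (Adding one variable).** *Fix the pattern and the marginals $P(X_i)$ of an atomic partial PI model. Let $U$ be a nonempty subset of a block, and let $v$ be another variable of that block. Given the matrices within $U$, the matrices $(C_{vi})_{i\in U}$ form a set of dimension at most*

$$d_v\max_{i\in U}d_i+\binom{d_v}2.$$

**Proof.** Draw an arrow $j\to i$ in $U$ when $[v\,j\,i]$ holds. In that case $C_{vj}$ determines $C_{vi}=C_{vj}C_{ji}$. Choose an inclusion-minimal set $N\subseteq U$ from which all of $U$ can be reached. It suffices to count the matrices $A_i=C_{vi}$ for $i\in N$.

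No arrow joins two members of $N$. So distinct $i,j\in N$ satisfy $[j\,v\,i]$, and $A_j^{\mathsf T}A_i=C_{ji}$ is known.

Number the members of $N$ as $1,\dots,t$. Let $R_i$ be the sum of the ranges of $A_1,\dots,A_i$, put $R_0=0$, and fix the dimensions of these spaces. Choose an orthonormal basis of $\mathbb R^{d_v}$ whose initial segments span the $R_i$. This takes at most $\binom{d_v}2$ parameters. For each basis vector $y$ in $R_i\cap R_{i-1}^\perp$, record the row $y^{\mathsf T}A_i$. This takes at most $d_v\max_id_i$ parameters in total.

These data determine the $A_i$ in turn. The known products $A_j^{\mathsf T}A_i$ with $j<i$ give the projection of $A_i$ on $R_{i-1}$. The recorded rows give its projection on $R_i\cap R_{i-1}^\perp$, and the range of $A_i$ lies in $R_i$. ∎

The main result follows by combining these counts.

**Theorem 19 (Complexity of atomic partial PI models).** *Let $n\ge3$ variables have cardinalities $D_i=d_i+1\ge2$. Let $\omega$ be the complexity of the atomic partial PI models, in the sense of Definition 2, with blocks $B_1,\dots,B_m$, $m\ge2$. Put $d_j^*=\max_{i\in B_j}d_i$.*

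*(a) For all cardinalities,*

$$
\omega\le\prod_{i=1}^nd_i+\sum_{i=1}^nd_i+\sum_{j=1}^md_j^*\Big(\sum_{i\in B_j}d_i-d_j^*\Big). \tag{9}
$$

*(b) Equality holds in (9) if each block $B_j$ has at most two variables with $d_i<d_j^*$.*

*(c) For all cardinalities,*

$$
-\sum_{j=1}^m(d_j^*)^2\ \le\ \omega-\prod_{i=1}^nd_i-\sum_{i=1}^nd_i(d_i+1)\ \le\ \frac32\sum_{j=1}^m(d_j^*)^2. \tag{10}
$$

*All three statements remain true if the models are also required to be strictly positive, to satisfy composition in every proper subset, or both.*

**Proof.** *Upper bounds.* Fix the pattern. The marginals $P(X_i)$ take at most $\sum_id_i$ parameters. By Lemma 7, it remains to count the correlation matrices within blocks, and then the JPDs with given proper marginals. There are two cases.

*Case 1: all blocks are positive.* Apply Lemma 17 to each block $B$. A root $o$ of largest cardinality gives the bound $\mu(B)$ defined in (2). A root of smallest cardinality gives a bound of at most $\sum_{i\in B}d_i^2$. Adding $\prod_id_i$ from Lemma 7(b) proves (9) and the upper bound in (10) for these models.

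*Case 2: the marginal of some pair $i,l$ within a block has a zero entry.* For a block $B$, list its values $d_v$ as $\delta_1\ge\dots\ge\delta_k$, and put

$$\varepsilon(B)=\sum_{s\ge4}\binom{\delta_s}2,\qquad \pi(B)=\prod_{s\ge3}\delta_s.$$

Empty sums are $0$ and empty products are $1$.

We first count the matrices of $B$ in decreasing order of cardinality. By (3), one of the three matrices among the first three variables is a product of the other two. These three matrices therefore take at most $\delta_1(\delta_2+\delta_3)$ parameters, with missing values read as zero if $k<3$. Applying Lemma 18 to the remaining variables gives the bound

$$
\mu(B)+\varepsilon(B). \tag{11}
$$

Applying Lemma 18 in increasing order instead gives the bound

$$
\sum_{s=1}^{k-1}\Big(\delta_s\delta_{s+1}+\binom{\delta_s}2\Big)\le\sum_{v\in B}d_v^2+\frac32\delta_1^2+\varepsilon(B). \tag{12}
$$

We claim that $\pi(B)\ge1+\varepsilon(B)$. This is clear for $k\le3$. For $k\ge4$,

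$$\pi(B)\ge\delta_3\Big(1+\sum_{s\ge4}(\delta_s-1)\Big)\ge1+\sum_{s\ge4}\delta_s(\delta_s-1)\ge1+\varepsilon(B).$$

The set $V\setminus\{i,l\}$ omits at most two variables of any block. Hence

$$\prod_{v\ne i,l}d_v\ge\prod_j\pi(B_j)\ge1+\sum_j\varepsilon(B_j).$$

The drop in Lemma 7(b) thus exceeds the sum of all the terms $\varepsilon(B_j)$. Now (11) gives (9), and (12) gives the upper bound in (10).

*Lower bounds.* Under the hypothesis of (b), arrange each block as a path with its variables of smaller cardinality at the ends. Then $\sum d_id_l$ over the edges of the path equals $\mu(B)$. Lemma 8 gives equality in (9).

For (c), arrange each block in order of cardinality. The sum over its edges is

$$\sum_{s=1}^{k-1}\delta_s\delta_{s+1}\ge\sum_{s=2}^k\delta_s^2=\sum_{v\in B}d_v^2-\delta_1^2.$$

Lemma 8 then gives the lower bound in (10).

The upper bounds hold for every subclass, and the models of Lemma 8 are strictly positive and satisfy composition in every proper subset. This proves the last assertion. ∎

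**Corollary 20 (Equal cardinalities).** *If all $n$ variables have cardinality $D$ and there are $m\ge2$ blocks, then*

$$\omega=(D-1)^n+n(D-1)+(n-m)(D-1)^2,$$

*whatever the sizes of the blocks. For binary variables, $\omega=2n-m+1$.*

To compare (9) with Theorem 4, expand the block term of (1):

$$\prod_{i\in B}D_i-1=\sum_{\emptyset\ne A\subseteq B}\ \prod_{i\in A}d_i.$$

The bound (9) retains only the singletons $A$ and the pairs that contain one fixed variable of largest cardinality. It is therefore strictly smaller than (1) exactly when some block has at least three variables. When all blocks are singletons, it gives the known formula for full PI models [3, Theorem 17].

**Example 21 (Computing the complexity).** The domain of [3, Example 36] has blocks with cardinalities $(3,3)$, $(3,2,2)$ and $(5)$. Theorem 19(b) applies and gives $\omega=32+12+(4+4+0)=52$. The table compares this domain and two larger ones with the earlier bound.

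| Domain | Bound (1) | Exact complexity |
|---|---:|---:|
| Example 36 of [3] | 55 | 52 |
| 20 binary variables in two blocks of 10 | 2,047 | 39 |
| 11 ternary variables in blocks of 10 and 1 | 61,098 | 2,106 |

**Remark (A weaker notion of atomicity).** Atomic models are also described informally in [3] as having no embedded PI submodels. Suppose that collective dependency is forbidden only in those proper subsets, of three or more variables, that meet at least two blocks. The proof of Lemma 7 then shows that the JPDs of the blocks determine all proper marginals, so (1) holds without composition. The proof of Lemma 8, with arbitrary positive JPDs and complete graphs in place of chains and paths, shows that (1) is attained. The gain in Theorem 19 thus comes from applying the formal definition of atomicity inside the blocks as well.

## 4. Conclusion

We have shown that the complexity of atomic partial PI models, as defined in Definition 2, satisfies

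$$\omega\le\prod_{i=1}^n(D_i-1)+\sum_{i=1}^n(D_i-1)+\sum_{j=1}^m\mu(B_j).$$

The product term accounts for the collective dependency of the whole domain and is the same as in [3]. The first sum accounts for the marginals of the individual variables. The last sum accounts for all dependency within blocks. For bounded cardinalities, it grows linearly in the sizes of the blocks.

The bound is exact when every block has at most two variables below its largest cardinality. In that case, blocks that are Markov chains already attain the largest possible dimension. For the remaining cardinalities we have not found an exact formula. There, (10) determines $\omega$ within an interval of length $\frac52\sum_j(d_j^*)^2$, and closing this gap is left for future work.
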